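# Stable random matrices with column/row constraints: universality of the soft modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real symmetric $N\times N$ matrix with vanishing column sums, conditioned to be positive semidefinite. Before conditioning, its off-diagonal elements are independent, with variance $1/N$ and mean $-\kappa/N$ for a fixed real $\kappa$. After centring and scaling they have a fixed law, which is either bounded (for instance $\pm1$) or Gaussian. We prove that the condition has probability $e^{-NI(\kappa)+o(N)}$, with an explicit $I$ that does not depend on this law. The conditioned matrix is marginally stable for every $\kappa$. Its low-energy eigenfunctions are extended, with asymptotically Gaussian components of explicit site-dependent variance. The limiting integrated level density grows like $\lambda^{3/2}$, yet the lowest eigenvalues live on the scale $1/N$. They converge jointly to the hard-edge process of the chiral orthogonal ensemble with one zero mode.

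## I. INTRODUCTION

A broken continuous symmetry leaves two marks on the matrix that governs small oscillations. Its columns sum to zero, because a uniform displacement costs no energy. It has no negative eigenvalue, because the underlying state is a minimum.

Shukla and Sadhukhan [1] studied Gaussian and bimodal ensembles with the first property, and proposed a new universality class for Goldstone modes. They left open the ensemble with both properties, in which the uniform vector is the lowest mode, and in particular the nature of its eigenfunctions. This paper treats that ensemble in the infinite-range case.

Let $\xi_{ij}=\xi_{ji}$, $i<j$, be independent with a common law of mean $0$ and variance $1$. **Throughout, this law does not depend on $N$ and is either bounded or Gaussian, and $\kappa\in\mathbb R$ is fixed.** With $b_{ij}=e_i-e_j$, put

$$H=\sum_{i<j}\Big(\frac{\xi_{ij}}{\sqrt N}+\frac\kappa N\Big)\,b_{ij}b_{ij}^T. \tag{1}$$

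Then $H\mathbf 1=0$. Let $\lambda_1\le\dots\le\lambda_{N-1}$ be the eigenvalues of $H$ on $V=\mathbf 1^\perp$, with eigenvectors $\psi_k$. The *stability constraint* is the event $\mathcal S=\{H\succeq0\}$, and we write $\mathbb P_+=\mathbb P(\,\cdot\mid\mathcal S)$.

We prove three results.

1. Stability has an explicit exponential cost. It forces every diagonal element above a positive threshold, but the limiting spectrum stays gapless (Theorem 1).
2. Every low-energy vector is extended, and its components follow an explicit mixture of Gaussians (Theorem 2).
3. For an explicit $\theta>0$, the sequence $(\theta N\lambda_k)_{k\ge1}$ converges under $\mathbb P_+$ to the $\beta=1$ Bessel process (Theorem 3).

The third result is the main one. The level density alone would suggest the scale $N^{-2/3}$. The true scale is $N^{-1}$, and the limit is one of the standard symmetry classes, even for $\pm1$ couplings.

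Earlier rigorous work on (1) concerns the unconditioned law. Its level density is the free convolution of a Gaussian and a semicircle [2]. Its bulk statistics are GOE [3], and its extreme eigenvalues are Poisson [4]. Stability becomes typical only when $\kappa$ reaches about $\sqrt{2\log N}$ [4,5]. Conditioning on positivity is well understood for invariant ensembles, where it is a Coulomb gas problem with cost of order $N^2$ [6]. Hard-edge universality is known for matrices $XX^T$, where positivity is automatic [7]. Neither structure is available here, and we know of no earlier result on $\mathbb P_+$.

Some features of our answer have precedents in physics. Gurarie and Chalker related stable bosonic systems to chiral operators [8]. A hole in the distribution of local fields, and a marginality condition like (3) below, appear in the theory of vector spin glasses [9].

We identify the limit through loop equations, a strategy developed for the Sine and Airy processes by Bourgade and Huang [10]. The usual input is a local law, which we do not have on an event of probability $e^{-cN}$. We replace it by a variational description of all low-energy vectors and by the monotonicity of $H$ in the couplings.

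Section II gives examples. Sections III, IV and V treat the matrix elements, the eigenfunctions and the spectral fluctuations. Section VI concludes, and three longer derivations are placed in the appendices.

## II. EXAMPLES OF SYSTEMS WITH A STABILITY CONSTRAINT

**Goldstone modes.** Take rotors with energy $-\sum_{i<j}J_{ij}\cos(\phi_i-\phi_j)$, where $J_{ij}=\xi_{ij}/\sqrt N+\kappa/N$. The Hessian at the aligned state is $H$, and $\mathbb P_+$ describes the samples in which this state is linearly stable. By Theorem 3, the lowest nonzero frequencies $\sqrt{\lambda_k}$ are asymptotically distributed, up to scale, as the smallest singular values of an $N\times(N+1)$ real Gaussian matrix.

**Graphs with a large spectral gap.** Fix $p\in(0,1)$ and let $\xi$ be a standardized Bernoulli($p$) variable. Then $\mathcal S$ is the event that the algebraic connectivity of $G(N,p)$ is at least $Np-\kappa\sqrt{Np(1-p)}$. Theorem 1 gives the exponential rate of this event. Theorem 3 gives the limiting law of the overshoot.

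**Semidefinite relaxation of a spin glass.** Let $\xi$ be symmetric and $\kappa=0$. Maximize $\sum_{i\ne j} J_{ij}X_{ij}$ over $X\succeq0$ with unit diagonal. By duality, a sign vector $s$ gives a maximizer $ss^T$ exactly when the matrix (1) built from $s_is_j\xi_{ij}$ is stable. This maximizer is unique if $\lambda_1>0$. Theorems 1 and 3 therefore show that a rank-one maximizer exists with probability
$$(1+o(1))\,2^{N-1}\mathbb P(\mathcal S)=e^{-N(I(0)-\log2)+o(N)}.$$

## III. EFFECT OF STABILITY ON THE MATRIX ELEMENTS DISTRIBUTION

Let $W_{ij}=\xi_{ij}/\sqrt N$ and $W_{ii}=0$. Put $r=W\mathbf 1$, $d=r+\kappa\mathbf 1$ and $D=\operatorname{diag}(d)$. If $P$ is the orthogonal projection on $V$, then
$$H=P(D-W)P,\qquad H_{ii}=d_i-\kappa/N.$$

For $x\in\mathbb R^N$ we write $X=\operatorname{diag}(x)$ and $\mu_x=N^{-1}\sum\delta_{x_i}$. Balls and limits of the measures $\mu_x$ refer to the Wasserstein-1 distance, and $d_{\rm BL}$ is the bounded-Lipschitz distance. The semicircle law of variance $t^2$ is $\mathrm{sc}_t$, and $\mathrm{sc}=\mathrm{sc}_1$. All estimates are for large $N$. An event holds *with exponentially high probability* (w.e.p.) if its complement has $\mathbb P_+$-probability at most $e^{-cN}$ for some $c>0$.

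Define

$$Z(a,\theta)=\int_0^\infty e^{-\frac12(y-a)^2-\theta(y+1/y)}\frac{dy}{\sqrt{2\pi}},\qquad I(\kappa)=\max_{\theta>0}\,\min_{a\in\mathbb R}\big\{-\log Z(a,\theta)-\kappa\theta-\theta^2\big\}. \tag{2}$$

Let $\nu_{a,\theta}$ be the probability law proportional to the integrand. Lemma 1 shows that the optimal pair $(a,\theta)$ is unique. Outside the proof of that lemma, $\theta$ denotes the optimal value and $\nu$ the optimal law. Put $m_k=\int y^{-k}d\nu$ and $m=m_1$. Let $\mu_*$ be the law of $m+y$ with $y\sim\nu$, and let $\rho_*=\mu_*\boxplus\mathrm{sc}$.

**Theorem 1.**

(a) $N^{-1}\log\mathbb P(\mathcal S)\to-I(\kappa)<0$.

(b) Under $\mathbb P_+$, we have $\mu_d\to\mu_*$ and $\min_id_i\to m$, and the empirical eigenvalue distribution of $H$ tends weakly to $\rho_*$. Each convergence holds to any fixed accuracy w.e.p.

(c) The law $\rho_*$ is carried by $[0,\infty)$, and $\rho_*([0,\lambda])\sim\dfrac{2\lambda^{3/2}}{3\pi\sqrt{m_3}}$ as $\lambda\downarrow0$.

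### A. The variational problem

For a law $\mu$ with finite variance and mean $\bar\mu$, put
$$\mathcal D(\mu)=\int\mu\log\mu+\tfrac12\log2\pi+\tfrac12\operatorname{Var}\mu,\qquad J(\mu)=\mathcal D(\mu)+\tfrac14(\bar\mu-\kappa)^2 .$$
Thus $\mathcal D(\mu)$ is the relative entropy of $\mu$ with respect to the unit Gaussian with the same mean. It is infinite if $\mu$ has no density.

**Lemma 1.** The optimum in (2) is attained at a unique pair, and

$$m_2=1,\qquad \bar\mu_*=\kappa+2\theta,\qquad J(\mu_*)=I(\kappa)>0. \tag{3}$$

If $\mu\ne\mu_*$ has finite variance and $\mu\boxplus\mathrm{sc}$ is carried by $[0,\infty)$, then $J(\mu)>I(\kappa)$.

*Proof.* For a law $\nu'$ on $(0,\infty)$ let $U(\nu')=\int(y+1/y)\,d\nu'$. If $a$ is the mean of $\nu'$, then
$$\mathcal D(\nu')+\theta U(\nu')=\mathrm{KL}(\nu'\|\nu_{a,\theta})-\log Z(a,\theta).$$
The function $a\mapsto-\log Z$ tends to $+\infty$ at both ends. Its second derivative is $1-\operatorname{Var}\nu_{a,\theta}$, which is positive by the Brascamp–Lieb inequality. So it has a unique minimizer $a(\theta)$, and $\nu_\theta=\nu_{a(\theta),\theta}$ has mean $a(\theta)$. It follows that
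$$\phi(\theta):=\min_a(-\log Z)=\min_{\nu'}\big(\mathcal D(\nu')+\theta U(\nu')\big),$$
and that $\nu_\theta$ is the only minimizer. Hence $\phi$ is smooth and concave, with $\phi'=U(\nu_\theta)$.

Testing with a distant truncated Gaussian gives $\phi(0+)=0$. If $\phi'$ stayed bounded as $\theta\downarrow0$, so would $a(\theta)$. Then $\mathcal D(\nu_\theta)\ge-\log\mathbb P(\mathcal N(a(\theta),1)>0)$ would stay away from $0$, a contradiction. Thus $\phi'(0+)=\infty$, and the maximum in (2) is attained at the unique solution of $U(\nu_\theta)=\kappa+2\theta$.

This gives $\bar\mu_*=\kappa+2\theta$ and $I=\mathcal D(\nu)+\theta^2=J(\mu_*)$. The derivative of the density of $\nu$ integrates to zero. Since $\nu$ has mean $a$, this reads $\theta(m_2-1)=0$.

Now suppose that $\mu\boxplus\mathrm{sc}$ is carried by $[0,\infty)$. Its Stieltjes transform $f$ satisfies $|f|\le1$ and

$$f(z)=\int\frac{d\mu(x)}{x-z-f(z)}. \tag{4}$$

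The analytic map $z\mapsto z+f(z)$ has positive derivative on $(-\infty,0)$. It sends this interval onto $(-\infty,m')$, where $m'=f(0-)$. By (4), the Stieltjes transform of $\mu$ is therefore analytic and real on $(-\infty,m')$. So $\mu$ has no mass there, and monotone convergence gives $\int(x-m')^{-1}d\mu=m'$.

Let $\nu'$ be the law of $x-m'$. Then $\bar\mu=U(\nu')$, so
$$J(\mu)\ge\mathcal D(\nu')+\theta\big(U(\nu')-\kappa\big)-\theta^2\ge I(\kappa).$$
Equality forces $\nu'=\nu$, hence $m'=m$ and $\mu=\mu_*$. ∎

### B. Separating the diagonal from the off-diagonals

We use three standard facts.

**(F1) Concentration [11].** For a set $\mathcal A$ of unit vectors and a bounded function $h$, the variable $\sup_{u\in\mathcal A}(u^TWu-h(u))$ deviates from its mean by $\epsilon$ with probability at most $Ce^{-c_0\epsilon^2N}$. Also $\mathbb P(\|W\|\ge t)\le e^{-c_0t^2N}$ for $t\ge C$. Here $c_0$ and $C$ depend only on the law of $\xi$. The norm bound also applies to the entries $f(\xi_{ij})/\sqrt N$ when $f$ is bounded and centred.

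**(F2) The deformed semicircle law [12].** Fix $\mu$ and $t,\epsilon>0$. If $x$ is deterministic and $\mu_x$ lies in a small enough ball around $\mu$, then the empirical eigenvalue distribution of $X-tW$ is within $\epsilon$ of $\mu\boxplus\mathrm{sc}_t$ in $d_{\rm BL}$, outside probability $e^{-cN^2}$. By interlacing, the same holds for compressions of bounded codimension.

**(F3) An edge bound.** For $N\ge N_0(\epsilon)$ and every deterministic diagonal $A\succ0$,

$$W\preceq A+N^{-1}\operatorname{tr}A^{-1}+\epsilon\quad\text{outside probability }Ce^{-c_0\epsilon^2N/4}. \tag{5}$$

To see (5) for Gaussian $\xi$, note that $\operatorname{Var}(u^TWu-v^TWv)\le4|u-v|^2/N$ for unit vectors. With $g$ a standard Gaussian vector, the Sudakov–Fernique inequality gives
$$\mathbb E\lambda_{\max}(W-A)\le\mathbb E\max_u\big(2g\cdot u/\sqrt N-u^TAu\big)\le N^{-1}\operatorname{tr}A^{-1}.$$
For bounded $\xi$, the expectation differs from the Gaussian one by $O(N^{-1/6}\log N)$, uniformly in $A$, by the edge universality theorem of [13]. Now apply (F1).

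These facts concern a deterministic diagonal, while $d$ is a function of $W$. The next lemma removes this dependence at the exponential scale. For a set $\mathcal B$ of pairs $(x,\Omega)$, with $x\in\mathbb R^N$ and $\Omega$ symmetric, let $\mathcal B^\epsilon$ be its closed $\epsilon$-neighbourhood in the norm $\max(\|x\|_\infty,\|\Omega\|)$.

**Lemma 2.** Let $\mu$ have finite variance, let $j<J(\mu)$ and let $\epsilon>0$. For every small enough ball $\mathcal U$ around $\mu$, and all Borel sets $\mathcal B$,

$$\mathbb P\big(\mu_d\in\mathcal U,\ (d,PWP)\in\mathcal B\big)\le e^{-jN}\sup_{x:\,\mu_x\in\mathcal U}\mathbb P\big((x,PWP)\in\mathcal B^\epsilon\big)+e^{-cN^2}. \tag{6}$$

**Lemma 3.** Let $\mu$ be a translate of $\mu_*$, with support $[a_0,\infty)$. For every ball $\mathcal U$ around $\mu$ and every $\gamma>0$,

$$\mathbb P\big(\mu_d\in\mathcal U,\ \min_id_i\ge a_0-\gamma\big)\ge e^{-NJ(\mu)-o(N)}. \tag{7}$$

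These are proved in Appendices A and B.

### C. Proof of Theorem 1

*Step 1: upper bound.* Since $|d|\le(\|W\|+|\kappa|)\sqrt N$, the measure $\mu_d$ lies in a compact set $\{\int x^2d\mu\le C\}$ outside probability $e^{-(I+1)N}$. Take $\mu$ in this set.

If $\mu\boxplus\mathrm{sc}$ charges $(-\infty,0)$, apply (6) to $\mathcal B=\{PXP-\Omega\succeq0\}$. By (F2), the right side is at most $e^{-cN^2}$ when $\epsilon$ and $\mathcal U$ are small. Otherwise apply (6) with $\mathcal B$ the whole space, and use Lemma 1. A finite covering gives $\mathbb P(\mathcal S)\le e^{-NI+o(N)}$. It also gives, for every ball $\mathcal U$ around $\mu_*$,

$$\mathbb P(\mathcal S,\ \mu_d\notin\mathcal U)\le e^{-N(I+c)}. \tag{8}$$

*Step 2: lower bound.* Let $\mu$ be $\mu_*$ translated by $4\epsilon$, and let $\mathcal E$ be the event in (7) with $\gamma=\epsilon$.

Suppose that $x$ is deterministic, $\min x_i\ge m+5\epsilon/2$, and $\mu_x$ is close to $\mu$. Then $A=X-m-2\epsilon$ is positive, and $N^{-1}\operatorname{tr}A^{-1}$ is close to $\int(y+2\epsilon)^{-1}d\nu<m$. By (5), $X-W\succeq\epsilon$ outside probability $e^{-cN}$, with $c$ independent of the small ball $\mathcal U$.

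Apply (6), with $\epsilon/2$ in place of $\epsilon$, to
$$\mathcal B=\{\min x_i\ge m+3\epsilon,\ PXP-\Omega\not\succeq0\}.$$
It gives $\mathbb P(\mathcal E\setminus\mathcal S)\le e^{-N(J(\mu)+c/2)}$ for small $\mathcal U$. By (7), $\mathbb P(\mathcal S)\ge e^{-NJ(\mu)-o(N)}$. Letting $\epsilon\downarrow0$ proves (a).

Now (8) gives $\mu_d\to\mu_*$. Also, by (a), the norms in (F1) have bounded moments under $\mathbb P_+$ and are bounded w.e.p.

*Step 3: a transfer principle.* We will use the following statement repeatedly.

> Fix sets $\mathcal B=\mathcal B_N$ and $\epsilon>0$. Suppose that $\mathbb P((x,PWP)\in\mathcal B^\epsilon)$ is exponentially small along every deterministic sequence with $\mu_x\to\mu_*$. Then $(d,PWP)\notin\mathcal B$ w.e.p.

Indeed, a diagonal argument makes the hypothesis uniform, with a bound $e^{-cN}$, over some ball around $\mu_*$. Then (6) with $j=I-c/2$, together with (8) and (a), gives the conclusion.

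In particular, (F2) shows that under $\mathbb P_+$ the eigenvalue distribution of $P(D-tW)P$ tends to $\mu_*\boxplus\mathrm{sc}_t$ for each fixed $t>0$. Taking $t=1$ shows that $\rho_*$ is carried by $[0,\infty)$.

*Step 4: the edge of $\rho_*$.* Let $s_*(\eta)=\int(\lambda+\eta)^{-1}d\rho_*$. The equality case in Lemma 1 gives $s_*(0+)=m$. With $\delta=m+\eta-s_*(\eta)$, equation (4) reads $s_*(\eta)=\int(y+\delta)^{-1}d\nu$. Since $m_2=1$,
$$\eta=\delta^2\int\frac{d\nu}{y^2(y+\delta)}\sim m_3\delta^2\qquad(\eta\downarrow0).$$
Hence
$$\int\frac{d\rho_*(\lambda)}{\lambda(\lambda+\eta)}=\frac{\delta-\eta}{\eta}\sim(m_3\eta)^{-1/2}.$$
Karamata's Tauberian theorem for Stieltjes transforms gives $\int_0^\lambda t^{-1}d\rho_*(t)\sim\frac2\pi\sqrt{\lambda/m_3}$, and (c) follows.

*Step 5: the threshold.* The support of $\mu_*$ begins at $m$, so it remains to exclude $\min d_i\le m-4\gamma$. Choose $\eta<\gamma$ with $s_*(\eta)\ge m-\gamma$.

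We use the transfer principle with $\epsilon=\eta/8$. We may assume that $x$ is deterministic, with $\mu_x\to\mu_*$, $|x|^2\le CN$ and $x_1\le m-3\gamma$. Let $\Lambda$ be the lowest eigenvalue of $X-W$ compressed to $V$. We need $\mathbb P(\Lambda\ge-\eta/4)$ to be exponentially small. By (F1) it suffices to show that $\mathbb P(\Lambda\ge-\eta/2)\to0$.

Let $M$ be the compression of $X-W+\eta$ to $\{u\in V:u_1=0\}$. It is independent of $w=We_1$. If $\Lambda\ge-\eta/2$, then $M\succeq\eta/2$. Extend $M^{-1}$ by zero and put $u=Pe_1+M^{-1}w\in V$. In probability,
$$u^T(X-W+\eta)u=x_1+\eta-w^TM^{-1}w+o(1)=x_1+\eta-s_*(\eta)+o(1)\le-\gamma+o(1).$$
The second equality uses a variance bound for the quadratic form, and (F2). This contradicts $\Lambda\ge-\eta/2$. ∎

## IV. EFFECT OF STABILITY ON THE EIGENFUNCTIONS

Let $\Pi$ be the law of $(m+y,\ g/y)$, where $y\sim\nu$ and $g$ is an independent standard Gaussian. Put $\Pi_{x,u}=N^{-1}\sum_i\delta_{(x_i,\sqrt Nu_i)}$. We write $u_S$ for $u$ with its coordinates outside $S$ set to zero.

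**Theorem 2.** Let $\gamma>0$, and let $\epsilon>0$ be sufficiently small. Then w.e.p. every unit vector $u\in V$ with $u^THu\le\epsilon$ satisfies:

(i) $|u^TWu-2m|\le\gamma$;

(ii) $|u_S|^2\le\gamma$ for every set $S$ of at most $\epsilon^3N$ sites;

(iii) $d_{\rm BL}(\Pi_{d,u},\Pi)\le\gamma$.

Thus a soft mode looks like $\sqrt Nu_i\approx g_i/(H_{ii}-m)$. The identity $m_2=1$ says that this profile carries the whole norm.

The theorem applies to every unit combination of $\psi_1,\dots,\psi_k$, because $\lambda_k\to0$ by Theorem 1. By the Cramér–Wold device, the empirical law of $(H_{ii},\sqrt N\psi_1(i),\dots,\sqrt N\psi_k(i))$ therefore tends to that of $(m+y,g_1/y,\dots,g_k/y)$, with independent Gaussians $g_l$.

*Proof.* By Theorem 1(b) and the transfer principle, we may replace $d$ by a deterministic $x$ with $\mu_x\to\mu_*$ and $\min x_i\ge m-2\epsilon$. We must show, outside exponentially small probability, that every unit $u$ with $|u^T(X-W)u|\le3\epsilon$ satisfies (i)–(iii) with $\gamma/2$. The implied constants below do not depend on $\epsilon$.

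Let $Y=X-m+3\epsilon\succeq\epsilon$, with entries $y_i$, and let $\tau=N^{-1}\operatorname{tr}Y^{-1}$. Then $\tau\to\int(y+3\epsilon)^{-1}d\nu\in[m-3\epsilon,m]$. Therefore

$$\tau-7\epsilon\le m-6\epsilon\le u^T(W-Y)u\le m. \tag{9}$$

For every $A$ for which (5) holds, we obtain

$$u^T(Y-A)u\le N^{-1}\operatorname{tr}(A^{-1}-Y^{-1})+8\epsilon. \tag{10}$$

(i) The choices $A=(1\pm\sqrt\epsilon)Y$ give $u^TYu=m+O(\sqrt\epsilon)$. By (9), $u^TWu=2m+O(\sqrt\epsilon)$.

(ii) Take $A=Y+\sqrt\epsilon\,\operatorname{diag}(1_{S^c})$. There are $\exp O(N\epsilon^3\log(1/\epsilon))$ sets $S$, so (5) holds for all of them at once. Then (10) and $m_2=1$ give
$$|u_{S^c}|^2\ge\frac1N\sum_{i\notin S}\frac1{(y_i+\sqrt\epsilon)^2}-8\sqrt\epsilon\ge1-O(\sqrt\epsilon).$$

(iii) Let $K=\epsilon^{-3/2}$. Delete the coordinates of $u$ exceeding $K/\sqrt N$ in modulus, and normalize to get $v$. By (ii), $|u-v|=O(\epsilon^{1/4})$ and $\|v\|_\infty\le2K/\sqrt N$. Deleting coordinates lowers $u^TYu$. So, on $\|W\|\le C$,
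$$v^T(W-Y)v\ge\tau-O(\epsilon^{1/4}).$$

Let $\mathcal A$ be the set of unit vectors $v$ with $\|v\|_\infty\le2K/\sqrt N$ and $d_{\rm BL}(\Pi_{x,v},\Pi)\ge\gamma/4$. Since $d_{\rm BL}(\Pi_{x,u},\Pi_{x,v})\le|u-v|$, it suffices by (F1) to prove

$$\mathbb E\max_{v\in\mathcal A}v^T(W-Y)v\le\tau-c(\gamma), \tag{11}$$

with $c(\gamma)>0$ independent of small $\epsilon$.

We first reduce to Gaussian $\xi$ by Lindeberg's method, as in [14]. Split $\mathcal A$ into $(C\beta)^N$ closed cells of diameter $1/\beta$, and keep a minimizer of $v^TYv$ in each. Replace the maximum by $(\beta N)^{-1}\log\sum e^{\beta N(\cdot)}$ over these points. The error in expectation is $O(\beta^{-1}\log\beta)$. The third derivative of the new function in each $\xi_{ij}$ is $O_{\beta,K}(N^{-5/2})$. Replacing the entries one at a time, and then letting $\beta\to\infty$, changes the left side of (11) by $o(1)$.

For Gaussian $\xi$ we use a Gaussian comparison to locate near-optimizers, in the spirit of [15]. By Sudakov–Fernique and completion of the square, the left side of (11) is at most
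$$\tau-\mathbb E\min_{v\in\mathcal A}\frac1N\sum_iy_i\big(\sqrt Nv_i-g_i/y_i\big)^2 .$$
With probability tending to one, the empirical law of $(x_i,g_i/y_i)$ is within $O(\epsilon)$ of $\Pi$. On that event, each $v\in\mathcal A$ has $|\sqrt Nv_i-g_i/y_i|\ge c\gamma$ at $c\gamma N$ sites or more. For a small $y_0=y_0(\gamma)$, at least half of these sites have $y_i\ge y_0$. This proves (11). ∎

## V. SPECTRAL FLUCTUATIONS OF THE SOFT MODES

Let $w_1\le w_2\le\dots$ be the eigenvalues of $\Gamma\Gamma^T$, where $\Gamma$ is an $N\times(N+1)$ matrix of independent standard real Gaussians. The sequence $(Nw_k/2)_{k\ge1}$ converges in law to a sequence of finite points $(\mathfrak b_k)_{k\ge1}$ [16]. This is the $\beta=1$ Bessel process, the hard edge of the chiral orthogonal ensemble with one zero mode.

**Theorem 3.** For every fixed $k$, under $\mathbb P_+$,
$$\theta N(\lambda_1,\dots,\lambda_k)\ \Longrightarrow\ (\mathfrak b_1,\dots,\mathfrak b_k).$$
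In particular, $\mathbb P_+(\theta N\lambda_1>t)\to e^{-t}$ for $t\ge0$.

Put $E_k=N\lambda_k$ and $s(z)=\sum_k(E_k+z)^{-1}$. Let $R=H^{-1}$ and $G=(H+z/N)^{-1}$ on $V$, both extended by zero on $\mathbf 1$. Then $s(z)=N^{-1}\operatorname{tr}G$ and $s(0)=N^{-1}\operatorname{tr}R$. We set $s(0)=\infty$ if $\lambda_1=0$.

Split the spectral decomposition of $R$ at $\epsilon$. Theorem 2(ii) shows that, w.e.p., if $\lambda_1>0$ then

$$\frac1N\sum_{i\in S}R_{ii}\le\gamma\,s(0)+\frac{|S|}{\epsilon N}\qquad\text{whenever }|S|\le\epsilon^3N. \tag{12}$$

### A. The spectrum does not stick to the wall

For discrete couplings, the conditioning could a priori put many eigenvalues at or very near $0$. We exclude this by weakening a few bonds, a form of the sprinkling argument of percolation theory.

**Lemma 4.** The variables $s(0)$ are tight under $\mathbb P_+$.

*Proof.* For bounded centred $f$, exchangeability and the norm bound under $\mathbb P_+$ give

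$$\mathbb E_+\Big(\sum_{j\ne1}f(\xi_{1j})\Big)^2\le\mathbb E_+\big\|(f(\xi_{ij}))_{i\neq j}\big\|^2\le CN. \tag{13}$$

Choose $\zeta>0$ with $p=\mathbb P(\xi\ge\zeta)>0$. By (13), the set $T=\{j:\xi_{1j}\ge\zeta\}$ has at least $pN/2$ elements with probability $1-o(1)$.

Fix $\alpha\in(0,1)$. The constants below do not depend on it. Select each $j\in T$ independently with probability $\alpha/\sqrt N$, and replace its $\xi_{1j}$ by a fresh sample conditioned to be nonpositive. The new matrix satisfies
$$H'\preceq H-\frac{\zeta}{\sqrt N}\sum_{j\text{ selected}}b_{1j}b_{1j}^T .$$
Under $\mathbb P$, the new couplings have density $\prod_j(1+\alpha h(\xi_{1j})/\sqrt N)$ with respect to the original law. Here $h=p\,1_{\xi\le0}/\mathbb P(\xi\le0)-1_{\xi\ge\zeta}$ is bounded and centred. Since $H'\succeq0$ implies $H\succeq0$, Jensen's inequality and (13) give
$$\mathbb P_+(H'\succeq0)=\mathbb E_+\prod_j\big(1+\alpha h(\xi_{1j})/\sqrt N\big)\ge e^{-C\alpha}.$$

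Let $u\in V$ and $\Delta>0$ be functions of the original couplings. Suppose that $|u_1-u_j|\ge\Delta$ for all but $pN/4$ indices $j$. Then, with probability $1-o(1)$, at least $\alpha p\sqrt N/8$ such indices are selected. Testing $H'\succeq0$ on $u$, we see that outside $\mathbb P_+$-probability $C\alpha+o(1)$ this supposition implies

$$u^THu\ge c\alpha\Delta^2. \tag{14}$$

First take $u=\psi_1$. The second marginal of $\Pi$ has no atoms. By Theorem 2(iii), the supposition therefore holds with $\Delta=c/\sqrt N$, with probability $1-o(1)$. Hence $N\lambda_1\ge c\alpha$.

Next take $u=Re_1$ and $\Delta=R_{11}/2$. Then $u_1=u^THu=R_{11}$, and $|u|^2\le R_{11}/\lambda_1\le NR_{11}/(c\alpha)$. So the supposition holds whenever $R_{11}\ge C/\alpha$, and in that case (14) gives $R_{11}\le C'/\alpha$. Thus $R_{11}$ is tight.

Finally, take $\gamma=1/2$ in (12). By exchangeability, for large fixed $K$ the set $S=\{i:R_{ii}>K\}$ has at most $\epsilon^3N$ elements with probability close to one. Then $s(0)\le K+s(0)/2+1$, with $s(0)$ finite. ∎

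### B. The loop equation

**Lemma 5.** For fixed $z>0$, under $\mathbb P_+$,
$$N^{-1}\operatorname{tr}WG-\big(2m\,s(z)-m^2\big)\to0\quad\text{in probability}.$$

*Proof.* Fix $\eta>0$. On $\|W\|\le C$, the function
$$L_N(t)=N^{-1}\operatorname{tr}_V\log(H-tPWP+\eta)$$
is defined and concave for $|t|\le\eta/(2C)$. The second spectral moments are bounded, so Step 3 above shows that $L_N(t)$ converges in probability to
$$L(t)=\int\log(\lambda+\eta)\,d(\mu_*\boxplus\mathrm{sc}_{1+t}).$$
The Stieltjes transform of $\mu_*\boxplus\mathrm{sc}_{\sqrt v}$ obeys the Burgers equation $\partial_vf=f\partial_zf$, which gives $L'(0)=-s_*(\eta)^2$. By concavity, $L_N'(0)\to L'(0)$. With $c_k=\psi_k^TW\psi_k-2m$, this yields
$$\frac1N\sum_k\frac{c_k}{\lambda_k+\eta}\to s_*(\eta)^2-2m\,s_*(\eta).$$
The right side tends to $-m^2$ as $\eta\downarrow0$.

By Theorem 2(i), $|c_k|\le\gamma$ when $\lambda_k\le\epsilon$. So replacing $\eta$ by $z/N$ changes the left side by at most $\gamma s(0)+C\eta/\epsilon^2$. Let $N\to\infty$, then $\eta\downarrow0$, then $\gamma\downarrow0$, and use Lemma 4. ∎

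Fix $n\ge0$ and $z,z_1,\dots,z_n,M>0$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$F_0=\prod_{a=1}^n\prod_k\Big(1+\frac{z_a}{E_k}\Big)^{-1/2}=\exp\Big(-\frac12\sum_a\int_0^{z_a}s(t)\,dt\Big),\qquad F=\chi\big(s(0)/M\big)F_0 .$$
Set $F=0$ unless $\lambda_1>0$.

**Lemma 6.** As $N\to\infty$,

$$\mathbb E_+\Big[F\Big(z\big((s(z)-m)^2-s'(z)\big)-2\theta\Big)+2\sum_k\frac{E_k}{E_k+z}\frac{\partial F}{\partial E_k}\Big]\to0. \tag{15}$$

The proof is in Appendix C.

### C. Relation with the Wishart ensemble

*Proof of Theorem 3.* By Lemma 4, we can pass to a subsequence along which $s(0)$ and $(E_k)\in(0,\infty]^{\mathbb N}$ converge jointly in law. We keep the same letters for the limits.

Since $E_k\ge k/s(0)$, the series $s(0)-s(z)=\sum_kz/(E_k(E_k+z))$ converges uniformly when $s(0)$ is bounded. So in the limit
$$s(z)=s_\infty+\sigma(z),\qquad \sigma(z)=\sum_k\frac1{E_k+z},$$
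with a random constant $s_\infty\ge0$. The integrand in (15) is bounded and continuous, so (15) becomes an equality.

Now let $M\to\infty$. The term containing $\chi'$ is at most $Cz^{-1}1_{s(0)\ge M}$, so it disappears. For $n=0$, monotone convergence gives
$$z\,\mathbb E\big[(s(z)-m)^2-s'(z)\big]=2\theta .$$
Letting $z\to\infty$ shows that $s_\infty=m$ almost surely. For general $n$ we use dominated convergence and cancel the constant factor $e^{-m\sum z_a/2}$. With $F_0$ now denoting the product over the limiting points,

$$\mathbb E\Big[F_0\Big(z\big(\sigma(z)^2-\sigma'(z)\big)-2\theta+\sum_{b=1}^n\sum_k\frac{z_b}{(E_k+z)(E_k+z_b)}\Big)\Big]=0. \tag{16}$$

*These equations determine the law.* Let $\Phi_n(z_1,\dots,z_n)=\mathbb EF_0$. It is symmetric and continuous on $[0,\infty)^n$, and it reduces to $\Phi_{n-1}$ on each boundary face. It is smooth in the interior, because $F_0\le e^{-z_a\sigma(z_a)/2}$ makes the derivatives of $F_0$ locally bounded.

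We have $\partial_aF_0=-\sigma(z_a)F_0/2$. Taking $z=z_1$ in (16) gives

$$2z_1\partial_1^2\Phi_n+\sum_{b=2}^nz_b\,\frac{(\partial_1-\partial_b)\Phi_n}{z_1-z_b}=\theta\,\Phi_n. \tag{17}$$

Where $z_1=z_b$, the quotient equals $\frac12(\partial_1-\partial_b)^2\Phi_n$, by symmetry. Systems of this type are familiar for Bessel functions of matrix argument [17].

For $n=1$, equation (17) is $2z\Phi_1''=\theta\Phi_1$. The function $\Phi_1$ is nonincreasing. A positive limit at infinity would make $\Phi_1''$ non-integrable, which is impossible. So $\Phi_1\to0$, and $\Phi_n\le\Phi_1(\max_az_a)$ vanishes at infinity too.

Now take two laws satisfying (16), and let $\Psi$ be the difference of their functions $\Phi_n$. By induction on $n$, $\Psi$ vanishes on the boundary faces. If it were positive somewhere, it would have a positive interior maximum. There the gradient vanishes and the Hessian is nonpositive. So the left side of (17) for $\Psi$ is nonpositive, while the right side is positive. The same argument applies to $-\Psi$. Hence $\Psi=0$.

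The functions $\Phi_n$ give all joint moments of the $[0,1]$-valued variables $\prod_k(1+z/E_k)^{-1/2}$, $z>0$. They therefore determine the law of the entire function $\prod_k(1+z/E_k)$, and so the law of $(E_k)$.

*The Wishart limit satisfies (16).* The points $E_k=Nw_k/(2\theta)$ have density proportional to
$$\prod_{k<l}|E_k-E_l|\ e^{-\theta\sum_kE_k/N}$$
on $(0,\infty)^N$. Translating all the variables shows that the smallest point is exponential with rate $\theta$. Integration by parts along the vector field $E_k/(E_k+z)$, which vanishes at the wall, gives
$$\mathbb E\Big[F\Big(z(s^2-s')-2\theta+\frac{2\theta z}Ns\Big)+2\sum_k\frac{E_k}{E_k+z}\frac{\partial F}{\partial E_k}\Big]=0,$$
where $s=s(z)$. The same identity with $F=1$ gives $\mathbb Es(1)^2\le2\theta$. Hence $s(0)\le(1+1/E_1)s(1)$ is tight, and (15) holds with $m=0$.

The argument above now shows that $(\mathfrak b_k/\theta)$ satisfies (16). Every subsequential limit of $(N\lambda_k)$ under $\mathbb P_+$ therefore has this law. ∎

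## VI. CONCLUSION

For infinite-range couplings with a bounded or Gaussian law, the sum rule and the stability constraint together determine the bottom of the spectrum. Stability is paid for by the $N$ diagonal elements. The cheapest distribution for them satisfies the marginality condition $m_2=1$, whatever the bias $\kappa$. The soft modes are then extended, and their frequencies follow the chiral orthogonal ensemble with one zero mode. In this part of the spectrum no new universality class appears.

We have not determined the bulk statistics under $\mathbb P_+$, nor the crossover from the hard edge to the $\lambda^{3/2}$ law. Theorem 2 gives delocalization in the $\ell^2$ sense, and a sharp bound on individual components remains open. So do the stable versions of the nearest-neighbour ensembles of [1].

## APPENDIX A: DERIVATION OF EQ. (6)

Translating $d$, we may assume that $\kappa=0$ and $d=r$. For $t\in[-T,T]^N$ let $\mathbb P_t\propto e^{t\cdot r}\mathbb P$, and put
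$$\Sigma=1+\mathbf 1\mathbf 1^T/N,\qquad \Xi_t=(t\mathbf 1^T+\mathbf 1t^T)/N .$$
Under $\mathbb P_t$, each $\xi_{ij}$ is tilted by $(t_i+t_j)/\sqrt N$. Hence $\log\mathbb Ee^{t\cdot r}=\frac12t^T\Sigma t+O(\sqrt N)$. Also $P\Xi_tP=0$ and $\Xi_t\mathbf 1=\Sigma t$.

*Tilting acts almost as a translation.* We claim that for fixed $T,\epsilon'>0$ and every set $\mathcal C$ of matrices,

$$\mathbb P(W\in\mathcal C)\le2\,\mathbb P_t\big(W-\Xi_t\text{ is within }\epsilon'\text{ of }\mathcal C\text{ in norm}\big)+e^{-cN^2}. \tag{A1}$$

For Gaussian $\xi$, tilting is exactly translation by the off-diagonal part of $\Xi_t$. For bounded $\xi$, couple $W\sim\mathbb P$ and $W'\sim\mathbb P_t$ maximally in each entry. Given $W$, each entry changes with probability $O(N^{-1/2})$.

The matrix $\mathbb E[W'-W\mid W]$ has independent entries of size $O(1/N)$ above the diagonal, with means $(t_i+t_j)/N+O(N^{-3/2})$. By Hoeffding's inequality and a net argument, it is within $\epsilon'/2$ of $\Xi_t$ outside probability $e^{-cN^2}$.

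Given $W$, the matrix $W'-\mathbb E[W'\mid W]$ has independent centred entries of size $O(N^{-1/2})$ and variance $O(N^{-3/2})$. By the matrix Bernstein inequality, its norm is at most $\epsilon'/2$ with probability at least $1/2$. This proves (A1).

*One cube.* Partition $\mathbb R^N$ into cubes of side $\delta$, where $\epsilon'\le\delta\le\epsilon$. Let $Q$ be a cube containing a point $x$ with $\mu_x\in\mathcal U$, and let $Q'$ be its Euclidean $\epsilon'\sqrt N$-neighbourhood. Put
$$p_Q=\mathbb P\big(r\in Q,\ (r,PWP)\in\mathcal B\big),$$
and apply (A1) to this event.

The event on the right of (A1) implies $(x,PWP)\in\mathcal B^\epsilon$ and $r\in Q'+\Sigma t$. On it, $t\cdot r\le t\cdot x+t^T\Sigma t+2T\delta N$. Hence
$$p_Q\le e^{t\cdot x+\frac12t^T\Sigma t+3T\delta N}\ \mathbb P\big(r\in Q'+\Sigma t,\ (x,PWP)\in\mathcal B^\epsilon\big)+e^{-cN^2}.$$
Multiply by $e^{-t\cdot x-t^T\Sigma t/2}$ and integrate over $t$. For each $r$, the set of $t$ with $r\in Q'+\Sigma t$ has volume at most $\operatorname{vol}Q'$. Therefore

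$$p_Q\le\frac{e^{3T\delta N}\operatorname{vol}Q'}{\mathcal Z(x)}\,\mathbb P\big((x,PWP)\in\mathcal B^\epsilon\big)+e^{-cN^2},\qquad \mathcal Z(x)=\int_{[-T,T]^N}e^{-t\cdot x-\frac12t^T\Sigma t}\,dt. \tag{A2}$$

*The constants.* Take $T=3M$, and let $\hat x$ be $x$ with its coordinates clipped to $[-M,M]$. Restrict the integral to $-\Sigma^{-1}\hat x+[-M,M]^N$. Jensen's inequality gives
$$\mathcal Z(x)\ge c\,\exp\Big(\hat x^T\Sigma^{-1}x-\tfrac12\hat x^T\Sigma^{-1}\hat x\Big)\Big(\int_{-M}^Me^{-t^2/2}dt\Big)^N .$$
Since $\Sigma^{-1}=1-\mathbf 1\mathbf 1^T/(2N)$, the exponent is $N$ times a continuous functional of $\mu_x$. At $\mu$, this functional tends to $\frac12\operatorname{Var}\mu+\frac14\bar\mu^2$ as $M\to\infty$.

Next, integrating $\exp(-\operatorname{dist}(\cdot,Q)^2/(\epsilon'\delta))$ over $\mathbb R^N$ gives
$$\operatorname{vol}Q'\le\delta^Ne^{N\epsilon'/\delta}\big(1+\sqrt{\pi\epsilon'/\delta}\big)^N .$$

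Finally, apply Sanov's theorem to the density $e^{-|x|}/2$. It shows that $\limsup N^{-1}\log\sum_Q\delta^N$ has upper limit at most $-\int\mu\log\mu$ as $\delta$ and the radius of $\mathcal U$ tend to zero. In particular there are $e^{O(N)}$ cubes.

Choose $M$ large, then $\mathcal U$ small, then $\delta$ small, and last $\epsilon'/\delta$ small. Summing (A2) over the cubes gives (6). ∎

## APPENDIX B: DERIVATION OF EQ. (7)

Let $\ell=N^{1/10}$, and let $w(v)\propto(e^{\ell v}+e^{-4\ell v})^{-1}$ be a probability density. For $x\in\mathbb R^N$ put
$$\Psi_x=\prod_iw(d_i-x_i),\qquad f(x)=\mathbb E\Psi_x,\qquad \mathbb Q_x=\frac{\Psi_x}{f(x)}\,\mathbb P .$$
Then $\mathbb P=\int f(x)\,\mathbb Q_x\,dx$.

For $1\le k\le3$, the $k$-th derivative of $\log\Psi_x$ in one $\xi_{ij}$ is $O((\ell/\sqrt N)^k)$. Replacing that entry by a Gaussian therefore multiplies $f(x)$ by $1+O(\ell^3N^{-3/2})$. Replacing all entries multiplies it by $e^{o(N)}$.

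In the Gaussian case, $d$ has mean $\kappa\mathbf 1$ and covariance $\Sigma-2/N$. Jensen's inequality then gives, for $|x|^2\le CN$,
$$N^{-1}\log f(x)\ge-\tfrac12\log2\pi-\tfrac12\operatorname{Var}\mu_x-\tfrac14(\bar\mu_x-\kappa)^2-o(1).$$
By the law of large numbers, there is a set of $x$ of $\mu^{\otimes N}$-probability $1-o(1)$ on which $\mu_x\to\mu$, $\|x\|_\infty\le\log N$, $f(x)\ge e^{-CN}$ and
$$f(x)\ge e^{-NJ(\mu)-o(N)}\prod_i\mu(x_i).$$
It suffices to show, for such $x$ and every $\gamma>0$, that with $\mathbb Q_x$-probability at least $1/2$,
$$\|d-x\|_1\le\gamma N\qquad\text{and}\qquad\min_i(d_i-x_i)\ge-\gamma .$$

The first bound follows from $\Psi_x\le(C\ell)^Ne^{-\ell\|d-x\|_1}$ and $f(x)\ge e^{-CN}$.

For the second, put $v=\ell(d_1-x_1)$, $\Psi=e^{-v}\Psi_x$ and $q_i=(\log w)'(d_i-x_i)\in[-\ell,4\ell]$. Taylor expansion gives
$$\mathbb E[\xi_{1j}\Psi]=N^{-1/2}\,\mathbb E[(q_1+q_j-\ell)\Psi]+O(\ell^2/N)\,\mathbb E\Psi .$$
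Sum over $j$, divide by $\sqrt N$, and use $q_j\ge-\ell$. This yields
$$\mathbb E\big[(q_1-2\ell-1-r_1)\Psi\big]\le0 .$$
Here $r_1=x_1-\kappa+v/\ell$. The bracket is at least $\ell$ when $v\le-1$, since then $q_1\ge7\ell/2$. It is always at least $-4\ell-|v|$. Hence $\mathbb E_{\mathbb Q_x}[e^{-v}1_{v\le-1}]\le C$, and
$$\mathbb Q_x(d_1-x_1<-\gamma)\le Ce^{-\gamma\ell}.$$
The same holds at every site, and a union bound finishes the proof. ∎

## APPENDIX C: DERIVATION OF EQ. (15)

Put $K=N^{1/10}$, $\chi_i=\chi(R_{ii}/K)$ and
$$\Theta_{ij}=(1+zG_{ij})\,\chi_i\chi_j\,F,$$
with $\Theta_{ij}=0$ unless $\lambda_1>0$. This is a smooth function of the couplings, because $F$ vanishes near the wall. Write $\partial_{ij}=\sqrt N\,\partial/\partial\xi_{ij}$ and $b=b_{ij}$. Then
$$\partial_{ij}G=-Gbb^TG,\qquad\partial_{ij}R=-Rbb^TR,\qquad\partial_{ij}F=b^TBb,\qquad B=N\sum_k\frac{\partial F}{\partial E_k}\psi_k\psi_k^T .$$

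All quantities below are multiplied by $F$ or one of its derivatives, so we may assume $s(0)\le2M$. Then $|\partial F/\partial E_k|\le C/E_k$. It follows that
$$|G_{ij}|,\ |R_{ij}|\le\sqrt{R_{ii}R_{jj}},\qquad |B_{ij}|\le C\sqrt{R_{ii}R_{jj}},\qquad G\mathbf 1=B\mathbf 1=0 .$$
Let $S=\{i:R_{ii}>K\}$, $\mathcal R_i=1+R_{ii}$ and $\varepsilon_N=N^{-1}\sum_{i\in S}\mathcal R_i$. On $\{s(0)\le2M\}$ we have $|S|\le2MN/K$. By (12), $\varepsilon_N$ is bounded there and tends to zero in $\mathbb P_+$-probability.

*Integration by parts.* We claim that, for $i\ne j$,

$$\mathbb E_+[\sqrt N\xi_{ij}\Theta_{ij}]=\mathbb E_+[\partial_{ij}\Theta_{ij}]+O(K^3/\sqrt N). \tag{C1}$$

For Gaussian $\xi$ this is exact. Suppose that $|\xi|\le L$, and freeze all the other couplings.

On the support of $\Theta_{ij}$ we have $b^TRb\le8K$ and $N^{-1}b^TR^2b\le s(0)\,b^TRb$. Also $\partial_{ij}\log F_0=\frac12\sum_ab^T(R-G|_{z=z_a})b$. Each derivative therefore costs a factor $O(K)$, and $|\partial_{ij}^2\Theta_{ij}|\le CK^3$. Taylor expansion gives the error $O(K^3/\sqrt N)$ for the unconditioned average over $\xi_{ij}$.

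This error vanishes unless $\Theta_{ij}\ne0$ at some value of $\xi_{ij}$ in $[-L,L]$. At such a value, $bb^T\preceq8KH$. Since $16LK<\sqrt N$, the matrix is then stable for *every* value in $[-L,L]$. So the error is $O(K^3/\sqrt N)\,1_{\mathcal S}$. Averaging and dividing by $\mathbb P(\mathcal S)$ proves (C1).

We now sum (C1) over $i\ne j$ and divide by $N^2$.

*The left side.* Inside the expectation we get
$$\frac FN\sum_{i,j}W_{ij}(1+zG_{ij})\chi_i\chi_j .$$
By Cauchy–Schwarz, removing the factors $\chi_i\chi_j$ costs $O(\|W\|\sqrt{\varepsilon_N})$. By Theorem 1 and (3), $N^{-1}\mathbf 1^TW\mathbf 1\to\bar\mu_*-\kappa=2\theta$. With Lemma 5 and the moment bounds on $\|W\|$, the left side is

$$\mathbb E_+\big[F\big(2\theta+z(2m\,s(z)-m^2)\big)\big]+o(1). \tag{C2}$$

*The right side.* Direct differentiation gives
$$\begin{aligned}\partial_{ij}\Theta_{ij}={}&\chi_i\chi_j\big[zF(G_{ii}G_{jj}+G_{ij}^2)+b^TBb-2zG_{ij}B_{ij}\big]\\&+z\chi_i\chi_jG_{ij}\big[B_{ii}+B_{jj}-F(G_{ii}+G_{jj})\big]\\&+F(1+zG_{ij})\big[\chi_j\partial_{ij}\chi_i+\chi_i\partial_{ij}\chi_j\big],\end{aligned}$$
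where $\partial_{ij}\chi_i=-K^{-1}\chi'(R_{ii}/K)(R_{ii}-R_{ij})^2$. This expression vanishes for $i=j$, so we may sum over all pairs.

The first bracket is $O(\mathcal R_i\mathcal R_j)$, so its cutoffs can be removed at cost $O(\varepsilon_N)$. Its normalized sum is then exactly

$$zF\big(s(z)^2-s'(z)\big)+2\sum_k\frac{E_k}{E_k+z}\frac{\partial F}{\partial E_k}. \tag{C3}$$

The second line is controlled by the sum rule. If $R_{ii}\le2K$, then
$$\Big|\sum_jG_{ij}\chi_j\Big|=\Big|\sum_{j\in S}G_{ij}(1-\chi_j)\Big|\le\sum_{j\in S}\sqrt{R_{ii}R_{jj}}\le\sqrt2\,N\varepsilon_N .$$
So any term $\alpha_iG_{ij}\chi_j$, where $\alpha_i=O(\mathcal R_i)$ vanishes for $R_{ii}>2K$, contributes $O(\varepsilon_N)$. The second line consists of such terms and their mirror images under $i\leftrightarrow j$.

In the third line, consider the term containing $\chi_j\partial_{ij}\chi_i$. It is supported on $i\in S$ with $R_{ii},R_{jj}\le2K$. Its part proportional to $K^{-1}\chi'R_{ii}^2G_{ij}\chi_j$ is of the type just treated. The rest is $O(\mathcal R_i\mathcal R_j)1_{i\in S}$, because $|R_{ij}|\le2K$. So it also contributes $O(\varepsilon_N)$, and the mirror term is handled in the same way.

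Equating (C2) with the expectation of (C3), up to $o(1)$, gives (15). ∎
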